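# The Price of Freezing: Trading Running Time for Regret when Tracking Experts that Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and Van Erven showed how to track a learning expert, given as an expert hidden Markov model, that is trained separately on each cell of an unknown partition of $T$ rounds. If the expert sleeps outside its cell, their algorithm is as fast as the forward algorithm. If the expert is frozen, it can be $T$ times slower.

We determine how much of this slowdown is necessary. For deterministic strategies all of it is. For randomised strategies with slowdown $B$, on models of polynomial size, the optimal regret against partitions with $k$ segments and $m$ cells is
$$\min\bigl\{T,\ \min\{m,\sqrt k\}\,T/B\bigr\},$$
up to a factor $T^{o(1)}$ and an additive term $O(k\log T)$. So while keeping regret $O(k\log T)$, the slowdown can be cut to about $T/\sqrt k$, and in general no further. The lower bounds count the advice that a strategy reads, and need no complexity assumption.

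## 1 Introduction

In Freund's problem we predict a sequence of outcomes, and compete with a reference scheme that partitions the rounds into cells and uses one expert per cell. Bousquet and Warmuth [3] solved it for black-box experts. Koolen and Van Erven [1] considered experts that learn from their own cell only, and represented them as expert hidden Markov models (EHMMs) [4]. Outside its cell such an expert either *sleeps*, so that its state keeps evolving, or is *frozen*. Their evolving past posteriors (EPP) algorithm has the same loss bound in both cases.

**The Cost of Freezing.** The running times differ. A sleeping expert has made $t-1$ transitions by round $t$, whatever the partition. A frozen expert may have made anything from $0$ to $t-1$, and EPP follows every possibility. On $T$ rounds this can multiply the running time by $T$. We ask whether a different algorithm could avoid that factor, and what it would have to pay in regret.

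**Bookmark Example.** Suppose $m$ people take turns listening to one long recording, and each resumes from a private bookmark. We must predict the sound, but have time to compare it with only $B$ places in the recording per round. Finding a bookmark from scratch takes about $T/B$ rounds, which suggests regret $kT/B$ over $k$ turns.

But bookmarks only move forward, and together they move a distance $T$. We show that it suffices to pay $T/B$ once per *listener*. Moreover, all but $\sqrt k$ listeners stay within the first $T/\sqrt k$ places, where searching afresh on every turn costs $\sqrt k\,T/B$ in total. The difficulty is that on arbitrary data a bookmark may move without any visible sign, while wrong places may predict as well as the right one.

**Results.** The table gives the slowdown, relative to the forward algorithm, needed for regret $O(k\log T)$ when $4\le k\le T^{1-\varepsilon}$ and $m\ge2$.

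| Reference scheme | Sufficient | Necessary |
|---|---|---|
| Sleeping | $O(1)$ [1] | |
| Freezing, deterministic strategy | $O(T)$ [1] | $\Omega(T)$ |
| Freezing, randomised strategy | $T^{1+o(1)}/\max\{\sqrt k,k/m\}$ | $T^{1-o(1)}/\max\{\sqrt k,k/m\}$ |

**Related Work.** The companion paper [2] treats cells that are intervals, and avoids the slowdown for a fixed finite state space. The bounds of [3] were sharpened in [5, 6], for black-box experts. György, Linder and Lugosi [7] keep only logarithmically many copies of a restarted learner. They compete with the static experts that the learner is known to approach, whereas we compete with the learner itself. Assos, Brahmbhatt and Hazan [10] give conditional lower bounds for recurring comparators in online convex optimisation.

Our cost model is that of prediction with limited advice [8]. The closest result is due to Saad and Blanchard [9]. For bounded exp-concave losses and $B\ge3$ observations per round, they show that the regret to the best fixed one of $N$ experts is of order $N/B$, up to a logarithm. This corresponds to the cost $T/B$ of one search above. Our contribution is to determine how often that cost must be paid. We know of no earlier result that does so.

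### 1.1 Overview

Section 2 fixes the model and Section 3 recalls the guarantee for EPP. Section 4 contains the lower bounds. In Section 5 we solve a search game with a moving target, and use it to build an algorithm, THAW, that matches the randomised lower bound. Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

**Prediction.** We write $i{:}j$ for $\{i,\dots,j\}$, and $\log$ is the natural logarithm. The horizon $T\ge16$ is known, and the outcome space $\mathcal X$ has constant size. In round $t$ each base expert offers a distribution on $\mathcal X$ as its advice. The strategy announces a distribution $\pi_t$, sees $x_t$ and loses $-\log\pi_t(x_t)$. Data and advice are arbitrary, but do not depend on the strategy's coin flips.

**EHMMs.** An EHMM $\mathfrak H$ is a Markov chain on a countable set of hidden states, in which each state carries a distribution on base experts. A state predicts with the corresponding mixture of the current advice.

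Let $Q_p$ be the set of states that can occur as the $p$th state of the chain. Let $g$ bound, for every $p\le T$, the number of transitions out of $Q_p$ plus the number of pairs of a state in $Q_p$ and an expert it uses. Then $|Q_p|\le g$, and the forward algorithm takes time $O(g)$ per round. As in [1], arithmetic has unit cost.

**Freezing.** Let $\mathbb C$ be a partition of $1{:}T$ into *cells*. A *segment* is a maximal run of consecutive rounds in one cell. The *position* of a round is its rank within its cell. The freezing scheme $\mathfrak H^{\rm fr}_{\mathbb C}$ runs an independent copy of the chain for each cell. A round at position $p$ is predicted by the $p$th state of that copy, using the advice of that round. The *regret* against $\mathbb C$ is
$$\log \mathfrak H^{\rm fr}_{\mathbb C}(x_{1:T})-\sum_{t=1}^T\log\pi_t(x_t).$$

**Slowdown.** A strategy has *slowdown* $B$ if it runs in total time $O(BgT)$. A *consultation* reads the advice of one expert for one round, current or past, and takes at least unit time. In the lower bounds we charge for consultations only. The strategy may know $\mathfrak H$ completely and compute without limit.

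## 3 Evolving Past Posteriors

The following is Corollary 2 and Appendix A of [1], specialised to the uniform past mixing scheme with switching rate $1/T$.

**Theorem 1 ([1]).** *EPP-Freezing is deterministic, has slowdown $T$, and has regret at most $2k\log T$ against every partition with $k$ segments. EPP-Sleeping has the same guarantee for the sleeping scheme, with slowdown $1$.*

## 4 Lower Bounds

Both bounds use binary outcomes and an EHMM with $w$ *lanes*. Its states are the pairs $(p,\lambda)$ with $p\ge1$ and $\lambda\in1{:}w$. It starts at $p=1$ in a uniformly random lane, and moves from $(p,\lambda)$ to $(p+1,\lambda)$. Every state has its own base expert, which bears the same name. Thus $g\le 2w$, and both the forward algorithm and EPP-Sleeping need only $w$ consultations per round.

### 4.1 Deterministic Strategies

Without randomisation, the running time of EPP-Freezing is optimal up to a constant factor, even if we only ask for sublinear regret against a single shift.

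**Theorem 2.** *Let $T$ be even. On the EHMM with $w$ lanes, every deterministic strategy that makes at most $BwT$ consultations has, for some data and advice, regret at least*
$$(T/2-2B)\log2-\log w$$
*against a partition with two segments.*

*Proof.* Let all advice be the fair coin, and choose each $x_t$ so that $\pi_t(x_t)\le1/2$. For $d\in1{:}T/2$ and $\lambda\in1{:}w$, consider the set of round–expert pairs
$$\bigl\{\bigl(t,(t-d,\lambda)\bigr): T/2<t\le T\bigr\}.$$
These $wT/2$ sets are disjoint, so one of them contains at most $2B$ consulted pairs. On its other pairs, change the advice to predict $x_t$ with certainty. The run of the strategy is unchanged. The partition $\{1{:}d,\ (d+1){:}T\}$ now gives the data probability at least $2^{-T}\,2^{T/2-2B}/w$. ∎

### 4.2 Randomised Strategies

A randomised strategy will find a long stretch of good advice. We therefore hide many short stretches, placed so that a single partition can collect a constant fraction of them.

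**Theorem 3 (Lower Bound).** *There is a constant $c>0$ with the following property. Let $4\le k\le T/3$, $m\ge2$ and $w\ge1$. There is an EHMM with $g\le2w$ on which every strategy that makes at most $BwT$ consultations in expectation has, for some data and advice, expected regret at least*
$$c\,\min\bigl\{T,\ \min\{m,\sqrt k\}\,T/B\bigr\}-k\log(2w)$$
*against a partition with at most $k$ segments and at most $m$ cells.*

*Proof.* See Appendix A. ∎

The construction lets $M$ cells, each moving only forward, collect about $M^2$ stretches. The position of each stretch is uncertain over a range of about $T/M$. This is where the square root comes from, much as in the Erdős–Szekeres theorem on monotone subsequences.

## 5 A Matching Algorithm

We build a *layer* that takes any baseline predictor and removes a small fraction of its excess regret, and then we stack many layers. Improving a predictor repeatedly in this way is a form of boosting, which Peng and Zhang [11] used for prediction in small space.

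### 5.1 Following a Trail

**Grids.** A *grid* of scale $\ell\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ cuts the integers into *epochs* of length $2\ell$, with offset $0$ or $\ell$. There are $\Gamma=2(\lceil\log_2T\rceil+1)$ grids. An interval *fits* a grid if it lies within one epoch and its number of elements is in $(\ell/2,\ell]$. We use two facts.

- **(G1)** Every interval in $1{:}T$ fits some grid. Indeed, at the right scale it meets at most two adjacent blocks of length $\ell$, and these form an epoch for one of the offsets.
- **(G2)** List some disjoint fitting intervals in order, and keep the first, fifth, ninth, and so on. This keeps at least a quarter of them. The kept intervals lie in distinct epochs, since any four fitting intervals have total length more than $2\ell$.

**The Search Game.** The game has at most $T$ steps. For each step $t$, a hidden set $G_t$ of *good* sites is fixed in advance, where sites are positive integers. In each step the searcher probes one site, and learns only whether it is good. If so, the searcher scores a *hit*.

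A *trail* of length $n$ and range $V$ consists of steps $t_1<\dots<t_n$ and sites $j_1\le\dots\le j_n\le V$ with $j_i\in G_{t_i}$. Nothing is assumed about the spacing of these steps, or about the other good sites.

**Lemma 1.** *There is a randomised searcher, using time $O(\log T)$ per step, whose expected number of hits is at least $n/\Lambda-V$ in every game that contains a trail of length $n$ and range $V\le9T$. Here $1\le\Lambda=\exp O(\sqrt{\log T\log\log T})$.*

*Proof.* See Appendix B. ∎

### 5.2 Bets

Fix baseline predictions $\pi_1,\pi_2,\dots$. A *bet* is a triple $(s,p,q)$ with $1\le p\le s\le T$ and $q\in Q_p$. It starts the EHMM in state $q$ at round $s$. Write $\mathfrak H_q(x_{s:t})$ for the probability that this copy gives to the outcomes of rounds $s{:}t$. The *capital* of the bet is $Z_t=1$ for $t<s$, and
$$Z_t=\frac{\mathfrak H_q(x_{s:t})}{\prod_{i\in s:t}\pi_i(x_i)}\qquad\text{for }t\ge s.$$
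If $Z_t(x)$ denotes the value that $Z_t$ would take for $x_t=x$, then
$$\sum_x\pi_t(x)Z_t(x)=Z_{t-1}.\tag{1}$$
Given a grid, let $t^*$ be the last integer of the epoch containing $s$; it may exceed $T$. The *end position* of the bet is $p+t^*-s$. Bets in one epoch with the same end position are at the same position in every round, so they can share a forward pass.

### 5.3 The THAW Algorithm

Set
$$\delta=\frac1{T^4g},\qquad \gamma=\log(3T^4g|\mathcal X|),\qquad F=80\gamma\Lambda\Gamma .$$
Algorithm 1 describes one layer. Its wealth $W_t$ sums likelihood ratios over starting times, like the Shiryaev–Roberts statistic [14].

---

**Algorithm 1: One layer of THAW**

**Input:** Positive integers $\mu,b$ with $\mu b\le T$, and baseline predictions with $\pi_t(x)\ge1/(T^2|\mathcal X|)$.

**Output:** Predictions $\pi'_t$ with the same lower bound.

1. Draw a grid uniformly at random, and start the searcher of Lemma 1.
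2. Let $D=\lceil T/\mu^2\rceil$. Draw a map $f$ from *labels* $v\ge1$ to end positions. With probability $1/2$ take $f(v)=v$. Otherwise draw $z\in0{:}(5\mu-1)$ uniformly and take $f(v)=zD+1+((v-1)\bmod D)$.
3. For each epoch that meets $1{:}T$:
   - (a) Get a site $j$ from the searcher. Let $\mathcal B$ be the set of bets that start in this epoch and have end position $f(v)$ for some $v$ with $\lceil v/b\rceil=j$. Put $W_t=1+\delta\sum_{\mathcal B}(Z_t-1)$.
   - (b) In each round $t$, let $\hat\pi_t(x)=\pi_t(x)W_t(x)/W_{t-1}$. If $W$ reached $3$ or more earlier in the epoch, let $\hat\pi_t=\pi_t$ instead.
   - (c) Output $\pi'_t(x)=(1-T^{-2})\hat\pi_t(x)+T^{-2}/|\mathcal X|$.
   - (d) At the end of the epoch, report a hit to the searcher if and only if $W$ reached $3$ or more.

---

Since $|\mathcal B|\le T^2g$, we have
$$W_t\ \ge\ 1-T^{-2}+\delta\sum_{\mathcal B}Z_t\ >\ 0.\tag{2}$$
By (1) and (2), $\hat\pi_t$ is a distribution.

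A *stack* with parameter $\mu$ consists of
$$I=\lceil\mu F\log(T\gamma)\rceil\ \text{ layers, each with }\ b=\lfloor B/(\Gamma^2I)\rfloor .$$
The layers use independent coins. The first has the uniform distribution as its baseline, and every other layer uses the output of the previous one. For $B\le T$ the condition $\mu b\le T$ holds.

THAW runs a stack for each $\mu\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ for which $b\ge1$. It predicts with the equally weighted Bayesian mixture of these stacks and the uniform predictor.

#### 5.3.1 Running Time

The sets $Q_p$ are generated one per round and stored. For each of its at most $b$ end positions, a layer keeps the sum of the forward vectors of the bets that have started, each divided by its baseline probability. In each round it adds the all-ones vector on the current $Q_p$ for the new bets, and performs one forward step. Together with a count of the started bets, this yields $W_t(x)$.

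So a layer takes time $O(bg+\log T)=O(bg\Gamma)$ per round, and a stack takes $O(Bg/\Gamma)$. There are fewer than $\Gamma$ stacks, so THAW takes time $O(Bg)$ per round.

### 5.4 Loss Bound

**Lemma 2.** *Fix data, advice, a baseline, and a partition with $k$ segments and $m$ cells that gives the data positive probability. Let $\mu\ge\min\{m,\sqrt k\}$. If the baseline has regret $R$, then the regret $R'$ of Algorithm 1 satisfies*
$$\mathbb E R'\le R-\frac{R-R^*}{\mu F},\qquad\text{where } R^*=k\gamma+\frac{3FT}{b}.$$

*Proof.* See Appendix C. ∎

**Theorem 4 (THAW Loss Bound).** *For every EHMM and $1\le B\le T$, THAW has slowdown $B$. For all data and advice, and every partition with $k$ segments and $m$ cells, its expected regret is at most*
$$k\gamma+\gamma^3\,e^{O(\sqrt{\log T\log\log T})}\,\min\{m,\sqrt k\}\,\frac TB .$$

The algorithm needs neither $k$ nor $m$. If $g\le T^{O(1)}$, then $\gamma=O(\log T)$.

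*Proof.* We may assume that the partition gives the data positive probability. Let $\mu$ be the least power of two with $\mu\ge\min\{m,\sqrt k\}$.

Suppose first that its stack has $b\ge1$. The uniform predictor has regret at most $T\gamma$. Apply Lemma 2 to each layer, conditionally on the coins of the earlier layers. The expected regret of the stack is then at most
$$R^*+\Bigl(1-\frac1{\mu F}\Bigr)^{I}T\gamma\ \le\ k\gamma+\frac{6F\Gamma^2I\,T}{B}+1,$$
where we used $b\ge B/(2\Gamma^2I)$. If instead $b=0$, then $B<\Gamma^2I$, and the right-hand side exceeds $T\gamma$. It therefore bounds the regret of the uniform predictor.

The Bayesian mixture adds at most $\log\Gamma$. Finally $F\Gamma^2I=O(\mu\gamma^3\Lambda^2\Gamma^4)$ and $T/B\ge1$. ∎

**Corollary 1.** *Fix $\varepsilon>0$, let $4\le k\le T^{1-\varepsilon}$ and $m\ge2$, and consider EHMMs with $g\le T^{O(1)}$. The least slowdown at which expected regret $O(k\log T)$ can be guaranteed, against all partitions with at most $k$ segments and $m$ cells, is*
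$$T^{1\pm o(1)}\big/\max\{\sqrt k,\ k/m\}.$$

*Proof.* Since $k\log T=o(T)$, Theorem 3 forces $\min\{m,\sqrt k\}\,T/B=O(k\log T)$. Conversely, choose $B$ so that the second term in Theorem 4 equals $k$. If that $B$ exceeds $T$, use Theorem 1 instead. ∎

## 6 Discussion

**Few Base Experts.** The lower bounds use a separate base expert for every state. With a constant number of base experts all advice can be read, and counting consultations proves nothing. Theorem 4 still improves on the slowdown of EPP in that case, but we do not know whether it is optimal there.

**The Remaining Gap.** Theorems 3 and 4 differ by a subpolynomial factor. A polylogarithmic $\Lambda$ in Lemma 1 would make this factor polylogarithmic. Also, THAW relearns the hidden state, which puts $\log g$ into $\gamma$. It matches Theorem 1 up to a constant factor for EHMMs of polynomial size, but does not reproduce the exact code lengths of [1].

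## 7 Conclusion

Sleeping and freezing admit the same loss bound, but freezing is provably more expensive to compute. The factor $T$ of EPP-Freezing cannot be improved by any deterministic strategy. Randomisation saves a factor $\max\{\sqrt k,k/m\}$, up to $T^{o(1)}$. Any further saving in time is paid for proportionally in regret, until the regret becomes linear.

## A Lower Bound

*Proof of Theorem 3.* Put
$$M=\min\{m-1,\lfloor\sqrt k/2\rfloor\},\qquad u=\Bigl\lfloor\frac{T}{5M^2}\Bigr\rfloor,\qquad \Delta=\Bigl\lfloor\min\Bigl\{u,\frac{M^3u^2}{16BT}\Bigr\}\Bigr\rfloor .$$
Then $M\ge\min\{m,\sqrt k\}/4$, $u\ge2$ and $M^2u\ge T/10$. Assume for now that $\Delta\ge1$.

**The EHMM.** Take the EHMM with $w$ lanes. At every position divisible by $u$, merge the $w$ states into one *hub*, from which the chain enters a uniformly random lane. The hub has its own expert. Still $g\le2w$.

**The Input.** There are $M$ *phases*, numbered $r\in0{:}(M-1)$. Each consists of a pause followed by $M$ *windows* of $u$ rounds. The pause lasts $M^2u$ rounds in phase $0$ and $3Mu$ rounds in later phases. This uses at most $5M^2u\le T$ rounds, and any remaining rounds are appended to the last phase. In each window, fix $\lfloor u/\Delta\rfloor$ disjoint *slots* of $\Delta$ consecutive rounds.

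The outcomes are independent fair bits. Each window independently receives a uniformly random *tip*, which consists of a slot, an offset $i\in0{:}(Mu-1)$ and a lane $\lambda$. Suppose the window is in phase $r$. In the $j$th round of the slot, expert $(2ru+i+j,\lambda)$ predicts the outcome with certainty, unless that position is a hub. We say that the tip *marks* these round–expert pairs. All other advice is the fair coin. A tip has
$$N=\lfloor u/\Delta\rfloor\,Muw\ \ge\ \frac{Mu^2w}{2\Delta}$$
possible values, and different values mark disjoint sets of pairs.

The *gain* of a predictor is $T\log2$ minus its loss.

**The Partition.** The *class* of a tip is $\lfloor i/u\rfloor\in0{:}(M-1)$. In each phase, select one tip of each class that occurs. The total number $K$ of selected tips satisfies $K\le M^2$ and
$$\mathbb EK=M^2\bigl(1-(1-1/M)^M\bigr)\ge M^2/2.$$

We use one cell for each class $a$, and one filler cell. During the pause of phase $r$, give cell $a$ a run of rounds that brings its size to $2ru+i$. Here $i$ is the offset of the selected tip of class $a$, or $i=au$ if there is none. Later in the phase, give it the slot of that tip. All other rounds go to the filler.

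The pauses are long enough for this. In phase $0$ each cell needs fewer than $Mu$ rounds. After phase $r$, the size of cell $a$ lies in $[2ru+au,\ 2ru+(a+2)u)$. Its next required size lies in $[2ru+(a+2)u,\ 2ru+(a+3)u)$. So it must grow by a positive amount less than $3u$, and in doing so it passes the hub at position $2ru+(a+2)u$.

A phase contains at most $2M$ segments of class cells and $M+1$ segments of the filler. Hence there are at most $4M^2\le k$ segments and at most $M+1\le m$ cells.

**Gain of the Reference Scheme.** Every expert gives every actual outcome probability at least $1/2$. On a selected slot, the cell is at exactly the positions named by the tip, and at most one of them is a hub. Its lanes there are determined by at most two uniform draws. No draw is shared between selected tips, because a cell passes a hub between any two of its slots.

So with probability at least $w^{-2K}$, all cells are in the right lanes on all selected slots. In that case at least $K(\Delta-1)$ outcomes are predicted with certainty. The expected gain of the reference scheme is therefore at least
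$$\tfrac12M^2\Delta\log2-M^2\log(2w^2).\tag{3}$$

**Gain of the Strategy.** A tip is *found* if the strategy consults a pair that it marks. Consider one window, and fix the outcomes, the other tips and the strategy's coins. Run the strategy with this window's tip omitted. List the values of the tip in the order in which this run first consults a pair that they would mark, and let $n$ be the length of the list.

The real run agrees with this one until the tip is found. So the tip is found with probability $n/N$. The real run makes at least $j$ consultations about this window if the tip has the $j$th listed value, and at least $n$ if its value is unlisted. It therefore makes at least $n/2$ such consultations in expectation. Summing over windows,
$$\mathbb E[\text{number of tips found}]\le\frac{2BwT}{N}\le\frac{4BT\Delta}{Mu^2}\le\frac{M^2}4 .$$

Whether the strategy consults a marked pair of round $t$ before predicting that round does not depend on $x_t$. If it does not, then $\pi_t$ is independent of $x_t$, and the expected gain in that round is at most $0$ by Jensen's inequality. If it does, the gain is at most $\log2$, and this happens at most $\Delta$ times per tip found. So the expected gain of the strategy is at most $\frac14M^2\Delta\log2$.

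**The Regret.** Subtract this from (3) and remove the rounding in $\Delta$. The expected regret is at least
$$\frac{\log2}4\min\Bigl\{M^2u,\ \frac{M(M^2u)^2}{16BT}\Bigr\}-2M^2\log(2w).\tag{4}$$
If $\Delta=0$, then (4) is negative, while fair outcomes with fair advice give nonnegative expected regret. So (4) holds in that case too.

The partition does not depend on the strategy's coins, so some fixed input and partition attain (4). The theorem follows from $M^2u\ge T/10$, $M\ge\min\{m,\sqrt k\}/4$ and $2M^2\le k$. ∎

## B The Search Game

The searcher is built from an urn that reinforces successes, as in the designs of [13]. Each level treats a whole run of the level below as one probe, as in the bandit-over-bandit method [12].

*Proof of Lemma 1.* Let
$$\kappa=\bigl\lceil e^{\sqrt{\log T\log\log T}}\bigr\rceil,\qquad A=\lceil4\kappa(1+\log\kappa)\rceil,\qquad\rho=8\Gamma A/\kappa .$$

**The Urn.** To search $\kappa$ sites during an epoch, start with one ball per site. In each step, draw a ball uniformly with replacement and probe its site. After a hit, add a ball for that site. The urn *succeeds* if it scores at least $\kappa$ hits.

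We claim that it succeeds with probability at least $1/2$ if some site $j$ is good in at least $A$ steps of the epoch. Call a step *open* if $j$ is good in it and fewer than $\kappa$ hits precede it. In an open step the urn holds fewer than $2\kappa$ balls, of which some number $i\in1{:}\kappa$ belong to $j$. Then $j$ is drawn with probability at least $i/(2\kappa)$, and drawing it increases $i$. So the expected number of open steps is at most
$$\sum_{i=1}^\kappa\frac{2\kappa}{i}\le\frac A2.$$
Failure requires at least $A$ open steps, and Markov's inequality proves the claim.

**The Recursion.** We define a searcher $S_h$ on the sites $1{:}\kappa^h$. The searcher $S_0$ always probes site $1$. For $h\ge1$, the searcher $S_h$ draws a uniformly random grid and divides its sites into $\kappa^{h-1}$ bins of $\kappa$ consecutive sites. It runs $S_{h-1}$ in a *coarse game*, whose steps are the epochs and whose sites are the bins. When $S_{h-1}$ probes a bin, $S_h$ runs a fresh urn on that bin for the epoch. It reports a hit if the urn succeeds.

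For the analysis, draw independent coins in advance for every pair of an epoch and a bin. Call the bin good in the epoch if the urn would succeed with those coins. Given the grid and these coins, the coarse game is a search game whose good sets are fixed, independently of the coins of $S_{h-1}$.

We show by induction that, if there is a trail of length $n$ and range $\kappa^h$, then
$$\mathbb E[\text{hits of }S_h]\ \ge\ n/\rho^h-h\kappa^{h+1}.\tag{5}$$
This is clear for $h=0$. For $h\ge1$, the points of the trail at any one site are consecutive. Cut them into groups of $A$ consecutive points, and discard the remainder at each site. This gives at least $n/A-\kappa^h$ groups, which span disjoint intervals of steps.

By (G1), each span fits the grid with probability at least $1/\Gamma$. Thin the fitting groups by (G2). The bin of a kept group is good in its epoch with probability at least $1/2$. The kept groups with good bins form a trail of range $\kappa^{h-1}$ in the coarse game, and its expected length is at least $(n/A-\kappa^h)/(8\Gamma)$. A coarse hit is worth at least $\kappa$ hits, so by induction
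$$\mathbb E[\text{hits of }S_h]\ge\kappa\left(\frac{n/A-\kappa^h}{8\Gamma\rho^{h-1}}-(h-1)\kappa^h\right)\ge\frac n{\rho^h}-h\kappa^{h+1}.$$

**Unknown Range.** Let $H=\lceil\log_\kappa(9T)\rceil$. The final searcher runs $S_h$ for a uniformly random $h\in0{:}H$. The least $h$ with $\kappa^h\ge V$ satisfies $\kappa^{h+1}\le\kappa^2V$. Hits are nonnegative, so by (5) their expected number is at least
$$\frac{\max\{0,\ n/\rho^H-H\kappa^2V\}}{(H+1)\kappa^2}\ \ge\ \frac n\Lambda-V,\qquad\text{where }\Lambda=(H+1)\kappa^2\rho^H .$$
Since $\rho=O(\log^2T)$ and $H=O(\sqrt{\log T/\log\log T})$, this $\Lambda$ has the stated size. An urn takes constant time per step if its initial balls are left implicit, so the searcher takes time $O(H)$ per step. ∎

## C Loss Bound

*Proof of Lemma 2.* We show that hits reduce the regret, and that large regret produces long trails.

**Hits Reduce Regret.** Within an epoch, the product of the ratios $\hat\pi_t(x_t)/\pi_t(x_t)$ telescopes. It is at least $3$ if the epoch is a hit, and by (2) it is at least $1-T^{-2}$ otherwise. There are at most $T$ epochs, and step 3(c) costs at most a factor $1-T^{-2}$ per round. Hence
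$$R'\le R-(\text{number of hits})+4/T.\tag{6}$$

Once the grid and $f$ are fixed, call a site good in an epoch if probing it would give a hit. This does not depend on the searcher's coins, so Lemma 1 applies.

**Pieces.** The *advantage* of round $t$ is the logarithm of the ratio between the reference scheme's conditional probability of $x_t$ and $\pi_t(x_t)$. The advantages sum to $R$, and each is at most $\log(T^2|\mathcal X|)\le\gamma$.

Scan each segment from left to right. Close a *piece* whenever the advantage accumulated since the last cut reaches $\gamma$. Each piece has advantage in $[\gamma,2\gamma)$, and each segment leaves a remainder with advantage less than $\gamma$. So the number $n$ of pieces satisfies
$$n\ge\frac{R-k\gamma}{2\gamma}.\tag{7}$$

Consider a piece $s{:}t$ whose first round has position $p$. The reference scheme's conditional probability of $x_{s:t}$ is a mixture of the values $\mathfrak H_q(x_{s:t})$ over $q\in Q_p$. So some bet $(s,p,q)$ has $Z_t\ge e^\gamma\ge3/\delta$.

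Now fix the grid, with scale $\ell$, and consider only the pieces that fit it. The end position $y$ of such a piece is that of its bet. It satisfies
$$p\le y<p+2\ell<p+4(t-s+1).\tag{8}$$
By (2), if $f(v)=y$, then site $\lceil v/b\rceil$ is good in the epoch of the piece.

We divide the fitting pieces into at most $6\mu$ *families*, and find a trail in each.

**Large Cells.** The pieces in each of the $\mu$ largest cells form a family. If $m\le\mu$, this accounts for all cells. For such a cell $C$, take $f(v)=v$ and thin the family by (G2).

The starting positions of consecutive kept pieces differ by more than $2\ell$, since the cell traverses four fitting pieces from one start to the next. By (8) their end positions increase, and are at most $5|C|$. So the kept pieces give a trail of range $\lceil5|C|/b\rceil$. These ranges sum to at most $5T/b+\mu$.

**Small Cells.** If other cells exist, then $\mu<m$, and therefore $k\le\mu^2$. Each such cell has size at most $T/\mu$, so by (8) its end positions are at most $5T/\mu\le5\mu D$. For $z\in0{:}(5\mu-1)$, let *zone* $z$ be the interval $(zD+1){:}(z+1)D$. The pieces of small cells with end position in zone $z$ form a family.

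Let $k_z$ be the number of segments that contribute to this family, and take the map $f$ that belongs to $z$. If a piece lies in the $i$th contributing segment and has end position $y$, give it the label
$$v=(i-1)D+y-zD.$$
Then $f(v)=y$. The labels do not decrease over time. Within a segment this holds because $p-s$ is constant, and between segments because $i$ increases. So thinning by (G2) gives a trail of range $\lceil k_zD/b\rceil$.

By (8), the end positions in a segment $S$ lie in an interval of $5|S|$ integers. This interval meets at most $2+5|S|/D$ zones. Using $D\le T/\mu^2+1$ and $k\le\min\{\mu^2,T\}$,
$$\sum_zk_zD\le2kD+5T\le9T .$$
These ranges therefore sum to at most $9T/b+5\mu$, and each is at most $9T$.

**Counting Hits.** Let family $\theta$ have $n_\theta$ pieces and a trail of range $V_\theta$. That trail has length at least $n_\theta/4$. Since $\mu b\le T$,
$$\sum_\theta V_\theta\le14T/b+6\mu\le20T/b.$$
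Each zone's map is drawn with probability $1/(10\mu)$. The identity map is drawn with probability $1/2$, and then Lemma 1 applies to the best of at most $\mu$ large cells. So, given the grid, the expected number of hits is at least
$$\frac1{10\mu}\sum_\theta\max\Bigl\{0,\ \frac{n_\theta}{4\Lambda}-V_\theta\Bigr\}\ \ge\ \frac1{10\mu}\Bigl(\frac{\sum_\theta n_\theta}{4\Lambda}-\frac{20T}b\Bigr).$$
By (G1), the average of $\sum_\theta n_\theta$ over the grids is at least $n/\Gamma$. With (7) and $F=80\gamma\Lambda\Gamma$, we obtain
$$\mathbb E[\text{number of hits}]\ge\frac{R-k\gamma}{\mu F}-\frac{2T}{\mu b}.$$
Substituting this in (6), and using $4/T\le1\le T/(\mu b)$, proves the lemma. ∎

## References

1. W. M. Koolen and T. van Erven. Freezing and sleeping: tracking experts that learn by evolving past posteriors. arXiv:1008.4654, 2010.
2. W. M. Koolen and T. van Erven. Switching between hidden Markov models using fixed share. arXiv:1008.4532, 2010.
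3. O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR* 3, 2002.
4. W. M. Koolen and S. de Rooij. Combining expert advice efficiently. *COLT*, 2008.
5. W. M. Koolen, D. Adamskiy and M. K. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.
6. J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. arXiv:2106.13021, 2021.
7. A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. arXiv:1110.2755, 2011.
8. Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
9. E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. arXiv:2210.02256, 2022.
10. A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
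11. B. Peng and F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974, 2022.
12. W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
13. S. D. Durham, N. Flournoy and W. Li. A sequential design for maximizing the probability of a favourable response. *Canadian Journal of Statistics* 26, 1998.
14. S. W. Roberts. A comparison of some control chart procedures. *Technometrics* 8, 1966.
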